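\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\wt}{w_\star}
\newcommand{\ct}{c_\star}
\newcommand{\Mopt}{\mathcal{M}_{\mathrm{opt}}}
\newcommand{\Mzero}{\mathcal{M}_0}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Fixed-Point, Stability and Rank Structure of Local Learning in Linear Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local learning rules for recurrent neural networks (RNNs) need not follow a gradient, so the loss alone does not tell us where they stop or whether they stay there. Williams, Payeur and Lajoie answered both questions for data-aligned linear RNNs trained by backpropagation through time (BPTT), its one-step truncation (tBPTT), and random feedback local online (RFLO) learning, with a separate calculation for each rule. We give one short proof for all three. Each rule samples the transfer function of the error at two points. The fixed points then follow because a nonzero polynomial of degree at most one cannot have two zeros, and the stability of the optima is read from one $2\times2$ matrix. The same matrix settles a question about real eigenvalues that had been examined only numerically. We also obtain the rank bound for RFLO directly from the definition of the rule.
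\end{abstract}

\section{Introduction}

Training an RNN by BPTT \citep{werbos} requires information from distant neurons and distant times, which a synapse is unlikely to have. Truncated BPTT \citep{peng} and RFLO \citep{murray} use less information, at the price of updates that are generally not gradients. Linear networks are a natural place to ask what this changes.

Building on the mode decompositions of \citet{saxe} and \citet{proca}, and on the long-sequence limit used by \citet{zucchet}, \citet{wpl}, henceforth WPL, reduced each rule to a three-dimensional ordinary differential equation (ODE). They classified its fixed points and their stability, and showed that RFLO makes only low-rank changes to the weights. Their classification sums the updates rule by rule, forms three $3\times3$ Jacobians, and computes a characteristic polynomial for each rule on each of its manifolds of fixed points. Later work on linear RNNs treats correlated inputs \citep{fokam} and reward-based learning \citep{maoutsa}; we know of no other proof of the classification.

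The tools we use come from linear systems theory. Stationary points of the squared error are classically described by interpolation of transfer functions \citep{aigrain,meier}. Counting zeros to exclude spurious stationary points is a standard device in system identification and adaptive filtering \citep{astrom,regalia}, and \citet{hardt} used transfer functions to study gradient descent on linear systems. Our contribution is to observe that the two local rules have the same interpolation form as BPTT, with one node moved, and to use that form for the stability calculation as well.

WPL present the classification in running text (their Sections 3.1 and 3.2) and the rank bound as their one numbered result (Proposition 3.1). We prove both, starting from the definitions of the rules and using none of their intermediate results:
\begin{enumerate}
\item All three rules have a curve of optimal fixed points. BPTT and tBPTT also have a line of non-optimal ones, and there are no others (Theorem~\ref{thm:fixed}).
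\item For BPTT and tBPTT the optima are stable and the line consists of saddles. For RFLO one branch of optima is stable, while the other contains unstable points and can support unstable oscillations (Theorem~\ref{thm:stab}).
\item With or without alignment, RFLO changes the recurrent and input weights by matrices of rank at most the output dimension (Proposition~\ref{prop:rank}).
\end{enumerate}
The main simplification is in the first two items. WPL's proof of the third is already short, and we only remove the averaging step from the rank bound.

\section{Methods}

We write the three algorithms as one rule, restrict it to a single mode, and sum it once.

\subsection{Student-Teacher Model}

The student is
\begin{equation}\label{eq:model}
h_{t+1}=Wh_t+Bx_t,\qquad y_t=Ah_t\in\R^o,\qquad h_0=0,
\end{equation}
with independent inputs $x_t\sim\mathcal N(0,\eye)$. A teacher of the same form, with weights $(A_\star,W_\star,B_\star)$, receives the same inputs. The final error is $\varepsilon=y_T-y^\star_T$ and the loss is $\frac12\E\|\varepsilon\|^2$. We write
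\[
\err_t=AW^tB-A_\star W_\star^tB_\star
\]
for the difference of the impulse responses.

\subsection{Learning Algorithms}

Each algorithm iterates $\theta\leftarrow\theta-\eta\,\Delta\theta$, where
\begin{equation}\label{eq:rule}
\Delta A=\E[\varepsilon h_T^\top],\qquad
\begin{bmatrix}\Delta W&\Delta B\end{bmatrix}
=\sum_{j=0}^{T-1}(FG^j)^\top\,\E\Big[\varepsilon\begin{bmatrix}h_{T-1-j}^\top&x_{T-1-j}^\top\end{bmatrix}\Big].
\end{equation}
The algorithms differ only in the feedback pair $(F,G)$:
\begin{center}
\begin{tabular}{lccc}
\toprule
&BPTT&tBPTT&RFLO\\
\midrule
matrices $(F,G)$&$(A,W)$&$(A,0)$&$(R,\hat w\eye)$\\
their entries $(f,g)$ on one aligned mode&$(a,w)$&$(a,0)$&$(\hat a,\hat w)$\\
\bottomrule
\end{tabular}
\end{center}
Here $R$ is a fixed matrix, $\hat w$ is a fixed scalar, and $G^0=\eye$. As in WPL's analysis, tBPTT means truncation to one step. Because the input is white, \eqref{eq:rule} becomes (Appendix~\ref{app:expected})
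\begin{equation}\label{eq:expected}
\Delta A=\sum_{t<T}\err_t(W^tB)^\top,\quad
\Delta B=\sum_{t<T}(FG^t)^\top\err_t,\quad
\Delta W=\sum_{j<t<T}(FG^j)^\top\err_t(W^{t-1-j}B)^\top,
\end{equation}
with all indices nonnegative.

\subsection{Data-Aligned Linear RNNs}

The model is \emph{data-aligned} if there are orthonormal bases of the input space, the output space and the two hidden spaces in which the teacher's weights, the student's initial weights and, for RFLO, $R$ are square diagonal matrices. Passing to these bases preserves the form of \eqref{eq:expected} and makes every factor in it diagonal. Alignment therefore persists, and each diagonal position, or \emph{mode}, learns independently.

Fix a mode. Let $(a,b,w)$ and $(a_\star,b_\star,\wt)$ be its entries in $(A,B,W)$ and $(A_\star,B_\star,W_\star)$, and put $c=ab$ and $\ct=a_\star b_\star$. We assume that $\ct\neq0$, $\hat a\ne0$ and $|\wt|<1$, and work where $|w|$, $|gw|$ and $|g\wt|$ are less than one. These are WPL's conditions, except that we allow $\wt=0$ and $\hat w=0$.

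\subsection{Deriving ODEs}

The mode's entry in $\err_t$ is $e_t=cw^t-\ct\wt^t$. Its generating function, the transfer function of the error, is
\begin{equation}\label{eq:phi}
\Phi(z)=\sum_{t\ge0}e_tz^t=c\,k_w(z)-\ct k_{\wt}(z),\qquad k_u(z)=\frac1{1-uz}.
\end{equation}
Both $w$ and $g$ lie inside its disc of convergence. Write $\Phi[w,g]=(\Phi(w)-\Phi(g))/(w-g)$ for the divided difference, meaning $\Phi'(w)$ when $g=w$. The divided difference of $z^t$ is $\sum_{j<t}g^jw^{t-1-j}$, which is exactly the inner sum in $\Delta W$. Hence, as $T\to\infty$, the small-step dynamics $\dot\theta=-\Delta\theta$ of all three rules are
\begin{equation}\label{eq:ode}
\boxed{\;\dot a=-b\,\Phi(w),\qquad \dot b=-f\,\Phi(g),\qquad \dot w=-fb\,\Phi[w,g].\;}
\end{equation}
Substituting \eqref{eq:phi} and the identity
\begin{equation}\label{eq:dd}
k_u[w,g]=u\,k_u(w)\,k_u(g)
\end{equation}
gives the ODEs of WPL's Section 2.5, but we will not need the expanded forms. The loss averaged over a sequence leads to the same ODEs (Appendix~\ref{app:sequence}).

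\section{Results}

\subsection{Fixed-Point Manifolds}

Define
\[
\Mopt=\{(a,b,w)=(s,\ct/s,\wt):s\neq0\},\qquad \Mzero=\{a=b=0\}.
\]
The mode's limiting loss $\frac12\sum_te_t^2$ is zero on $\Mopt$ and equals $\frac12\ct^2/(1-\wt^2)>0$ on $\Mzero$.

\begin{theorem}\label{thm:fixed}
The set of fixed points is $\Mopt\cup\Mzero$ for BPTT and tBPTT, and $\Mopt$ for RFLO.
\end{theorem}

\begin{proof}
On $\Mopt$ we have $\Phi\equiv0$, so these points are fixed. Conversely, at a fixed point with $fb\ne0$, equation \eqref{eq:ode} says that $\Phi$ vanishes at $w$ and at $g$, with a double zero if they coincide. Its numerator $c(1-\wt z)-\ct(1-wz)$ has degree at most one, so it vanishes identically. Thus $c=\ct$ and $w=\wt$.

If $fb=0$, then $c=0$, because $f$ is either $a$ or the nonzero constant $\hat a$. So $\Phi=-\ct k_{\wt}$ has no zeros, and the point is fixed exactly when $b=f=0$. This describes $\Mzero$ when $f=a$, and is impossible when $f=\hat a$.
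\end{proof}

\subsection{Stability}

Along a curve of fixed points, one eigenvalue of the Jacobian is zero. Following WPL, we call a point \emph{stable} if the other two have negative real part, and \emph{unstable} if one has positive real part. Appendix~\ref{app:stability} checks that stable points also attract nearby trajectories of the nonlinear system to $\Mopt$. At a point of $\Mopt$, put
\[
\mu=\frac1{1-\wt^2}\ge1,\qquad \nu=\frac1{1-g\wt}>0,\qquad m=\mu+\nu-1>0,\qquad \alpha=af\nu,\qquad \beta=b^2\mu>0.
\]

\begin{theorem}\label{thm:stab}
For BPTT and tBPTT, every point of $\Mzero$ is a saddle, with eigenvalues $0$ and $\pm\ct/\sqrt{(1-w\wt)(1-g\wt)}$. For all three rules, the characteristic polynomial on $\Mopt$ is $\lambda(\lambda^2+\sigma\lambda+\delta)$, where
\begin{equation}\label{eq:poly}
\sigma=\alpha+\beta+\alpha\beta m,\qquad \delta=afb^2(af+b^2)\mu^2\nu^2,
\end{equation}
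so a point is stable if and only if $\sigma,\delta>0$. In particular:
\begin{enumerate}
\item[(i)] All of $\Mopt$ is stable for BPTT and tBPTT, and the branch $\hat as>0$ is stable for RFLO.
\item[(ii)] The eigenvalues are real for BPTT and tBPTT. They are real on the branch $\hat as>0$ of RFLO whenever $\hat w\wt\ge0$.
\item[(iii)] On the branch $\hat as<0$ of RFLO, put $r=|\hat as^3|/\ct^2$. Every point with $r<1$ or $r\ge\mu/\nu$ is unstable. The point $r=\mu/\nu$ has non-real eigenvalues with positive real part exactly when $(\hat a^2\ct^2\mu\nu^2)^{1/3}m^2<4(\mu-\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Near $\Mzero$ we have $f=a$ and $\Phi=-\ct k_{\wt}+O(|ab|)$. To first order, \eqref{eq:ode} reads $\dot a=\ct k_{\wt}(w)\,b$, $\dot b=\ct k_{\wt}(g)\,a$, $\dot w=0$, which gives the stated eigenvalues.

Near a point of $\Mopt$, use the coordinates $(a,\xi_1,\xi_2)$ with $\xi_1=c-\ct$ and $\xi_2=\ct(w-\wt)$, so that $\Mopt=\{\xi=0\}$. By \eqref{eq:ode} and \eqref{eq:phi},
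\[
\dot\xi_1=-b^2\Phi(w)-af\,\Phi(g),\qquad \dot\xi_2=-\ct fb\,\Phi[w,g],\qquad
\Phi=\big(\xi_1k_u+\xi_2\,\partial_uk_u\big)\big|_{u=\wt}+O(|\xi|^2).
\]
Since $\Phi$ is already of first order, the prefactors and the nodes $w,g$ may be frozen at the fixed point, where $\ct fb=afb^2$. Using \eqref{eq:dd}, $\wt^2\mu=\mu-1$ and $g\wt\nu=\nu-1$, we find
\[
\begin{array}{l|ccc}
&k_u(\wt)&k_u(g)&k_u[\wt,g]\\ \hline
\text{value at }u=\wt&\mu&\nu&\wt\mu\nu\\
\partial_u\text{ at }u=\wt&\wt\mu^2&g\nu^2&m\mu\nu
\end{array}
\]
Thus $\dot\xi=-J\xi$ to first order, with
\begin{equation}\label{eq:J}
J=\begin{bmatrix}\alpha+\beta&\alpha g\nu+\beta\wt\mu\\ \alpha\beta\wt&\alpha\beta m\end{bmatrix},
\qquad J_{12}J_{21}=\alpha\beta\big[\alpha(\nu-1)+\beta(\mu-1)\big].
\end{equation}
The vector field vanishes on $\xi=0$, so the full Jacobian is block triangular with diagonal blocks $0$ and $-J$. Finally, $\operatorname{tr}J=\sigma$ and $\det J=\alpha\beta(\alpha\mu+\beta\nu)=\delta$. This proves \eqref{eq:poly}, and the rest is a matter of signs.

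(i) In each case $af>0$, so $\sigma,\delta>0$.

(ii) In each case $\alpha>0$ and $g\wt\ge0$, so $\nu\ge1$ and $J_{12}J_{21}\ge0$. The discriminant $(J_{11}-J_{22})^2+4J_{12}J_{21}$ is therefore nonnegative.

(iii) Here $af=-rb^2$. If $r<1$, then $\delta<0$. If $r\ge\mu/\nu$, then $\alpha+\beta\le0$ and so $\sigma<0$. At $r=\mu/\nu$ we have $\alpha=-\beta$, which gives $\sigma=-\beta^2m$, $\delta=\beta^3(\mu-\nu)$ and $\beta^3=\alpha^2\beta=\hat a^2\ct^2\mu\nu^2$. The stated inequality is then $\sigma^2<4\delta$.
\end{proof}

The inequality in (iii) holds for the parameters $\wt=0.7$, $\hat w=0.3$, $|\hat a|=0.2$, $\ct^2=0.25$ of WPL's Figure 3B, where its two sides are about $1.56$ and $2.78$. This accounts for the unstable oscillations seen there. For tBPTT and RFLO, WPL report real eigenvalues on numerical evidence. Part (ii) proves this, with a sign condition for RFLO that cannot be dropped (Appendix~\ref{app:stability}).

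\textbf{Remark:} Formula \eqref{eq:poly} reproduces WPL's polynomials for tBPTT and RFLO. For BPTT it gives $\delta=\ct^2(a^2+b^2)\mu^4$, whereas their Appendix F prints an additional factor $\wt^2$. That factor is a misprint, since the Jacobian displayed there has two nonzero eigenvalues at $\wt=0$. Their stability conclusion is unaffected.

\subsection{Convergence Rates}

The slowest linearized decay rate at a stable point is $\frac12\operatorname{Re}\big(\sigma-\sqrt{\sigma^2-4\delta}\big)$. WPL's comparisons between algorithms come from plotting these roots at chosen parameter values, and we do not assert them for all parameters. Their location of the slowest point of BPTT does hold in general. For BPTT, \eqref{eq:J} factors as
\[
J=D\Gamma,\qquad D=\begin{bmatrix}a^2+b^2&0\\0&\ct^2\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\mu&\wt\mu^2\\ \wt\mu^2&\mu^2(2\mu-1)\end{bmatrix}.
\]
The matrix $\Gamma$ does not depend on $s$, and it is positive definite because $\mu>0$ and $\det\Gamma=\mu^4$. So $J$ is similar to $\Gamma^{1/2}D\Gamma^{1/2}$, whose eigenvalues are nondecreasing in $a^2+b^2=s^2+\ct^2/s^2$. The rate is therefore smallest at $s=\pm\sqrt{|\ct|}$.

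\subsection{Representation Structure of Solutions}

We now drop alignment and allow any layer sizes and any finite $T$. Let $W_k$, $B_k$ and $\err_t^{(k)}$ denote values at iteration $k$.

\begin{proposition}\label{prop:rank}
After $K$ iterations of RFLO, the matrix $\begin{bmatrix}W_K-W_0&B_K-B_0\end{bmatrix}$ has rank at most $o$. More precisely,
\[
W_K=W_0+\sum_{i=1}^or_iq_i^\top,\qquad B_K=B_0+\sum_{i=1}^or_i\big(q_i^{(b)}\big)^\top,
\]
where $r_i$, $q_i$ and $q_i^{(b)}$ are the $i$th rows, written as columns, of $R$ and of
\[
Q=-\eta\sum_{k<K}\sum_{j<t<T}\hat w^j\err_t^{(k)}\big(W_k^{t-1-j}B_k\big)^\top,\qquad
Q^{(b)}=-\eta\sum_{k<K}\sum_{t<T}\hat w^t\err_t^{(k)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:rank}. WPL write $Q^{(b)}$ with separate indices for the power of $\hat w$ and the lag; by \eqref{eq:expected}, the two must be equal.

\section{Discussion}

Equation \eqref{eq:ode} separates the two approximations that local rules make. Truncating or replacing the backward recurrence moves the interpolation node $g$. This cannot change the fixed points, because any two nodes determine the error of a single mode. Random feedback replaces the gain $f=a$ by a constant. This removes the line $a=b=0$, and it lets the product $af$ become negative, which by \eqref{eq:poly} is the only way an optimum can lose stability.

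Theorems~\ref{thm:fixed} and~\ref{thm:stab} have the same scope as the results they reprove. They concern the limiting ODEs and perturbations that preserve alignment. WPL's findings on unaligned students, and on the ranks reached by other local rules, are experimental and are not addressed here.

\appendix

\section{Expected Updates}\label{app:expected}

Unrolling \eqref{eq:model} gives
\[
\varepsilon=\sum_{t<T}\err_t\,x_{T-1-t},\qquad
h_{T-1-j}=\sum_{t=j+1}^{T-1}W^{t-1-j}B\,x_{T-1-t}\quad(-1\le j\le T-1).
\]
Insert these in \eqref{eq:rule}, taking $j=-1$ for $\Delta A$. Since $\E[x_tx_{t'}^\top]$ is $\eye$ for $t=t'$ and zero otherwise, only terms with matching inputs survive, and they form \eqref{eq:expected}. In the same way, the loss equals $\frac12\sum_{t<T}\|\err_t\|_F^2$.

\section{Stability}\label{app:stability}

Neither of the following complements is needed for the proof of Theorem~\ref{thm:stab}.

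\textbf{Nonlinear stability.} Near a stable point with parameter $s$, we have $\dot a=O(|\xi|)$ and $\dot\xi=-J\xi+O\big(|\xi|(|\xi|+|a-s|)\big)$. The eigenvalues of $J$ have positive real part, so $J^\top\Pi+\Pi J=\eye$ has a positive definite solution $\Pi$. In a small neighbourhood, $\xi^\top\Pi\xi$ has derivative at most $-\frac12|\xi|^2$. While a trajectory stays there, $\xi$ decays exponentially and $a$ moves by $O(|\xi(0)|)$ in total. A trajectory that starts close enough therefore never leaves, and it converges exponentially to a point of $\Mopt$.

\textbf{Non-real eigenvalues on the branch $\hat as>0$.} Take $\wt=-\hat w=1/\sqrt2$, $\hat a=9/2$, $\ct^2=3/8$ and $s=1$. Then $(\mu,\nu,\alpha,\beta)=(2,\frac23,3,\frac34)$, so $\sigma=\frac{15}2$ and $\delta=\frac{117}8$. The nonzero eigenvalues are $(-15\pm3i)/4$.

\section{Low-Rank Structure of RFLO Learning}\label{app:rank}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
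For RFLO, $(FG^j)^\top=\hat w^jR^\top$. By the definition \eqref{eq:rule}, every increment of $\begin{bmatrix}W&B\end{bmatrix}$ has its columns in the span of $r_1,\dots,r_o$, and hence so does the sum of the increments. This is the rank bound. Taking the same factor $R^\top$ out of \eqref{eq:expected} and summing over $k$ gives $W_K-W_0=R^\top Q$ and $B_K-B_0=R^\top Q^{(b)}$.
\end{proof}

Extracting $R^\top$ is WPL's idea, and a similar factorization appears for feedforward networks in \citet{refinetti}. Applied before averaging, it shows that the rank bound also holds for sampled updates with arbitrary inputs and targets.

\section{Generalizing to a Sequence Loss}\label{app:sequence}

For the loss $\frac1{2N}\sum_{T=1}^N\E\|y_T-y_T^\star\|^2$, each update is the mean of the updates \eqref{eq:rule} over $T=1,\dots,N$. The means of a convergent sequence converge to its limit, so $N\to\infty$ yields \eqref{eq:ode} again, and both theorems apply. Averaging also preserves the left factor $R^\top$, so Proposition~\ref{prop:rank} holds with the summands of $Q$ and $Q^{(b)}$ at each iteration averaged over $T$.

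\end{document}
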